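\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{$p$-additive games: short proofs of total balancedness and of the
uniqueness of the modified SOC-rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meca, Guardiola and Toledo proved that $p$-additive games are totally
balanced for every $p\neq 0$, as benefit games if $0<p\leq 1$ and as cost
games otherwise. We prove this by observing that, once the grand coalition
has value one, the $p$-th power of the game is itself a core-allocation. It
is their modified SOC-rule, and population monotonicity follows. We then
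obtain both of their characterizations of this rule from one comparison with
a game in which at most one player is not null, without induction or a basis
of unanimity games. The characterization by $p$-Transfer holds for all
$p\neq 0$. The one by $p$-Monotonicity holds as stated for $p>0$. For $p<0$
we show that its axioms are inconsistent, and we prove a corrected version.

\textbf{Key words:} $p$-additive games, total balancedness, modified
SOC-rule, population monotonic allocation schemes.

\textbf{AMS Subject classification:} 91A12, 90B05
\end{abstract}

\section{Introduction}

In this note we give short proofs of the main results of Meca, Guardiola and
Toledo (2007) on $p$-additive games, the nonnegative TU games whose $p$-th
power is additive. Their main theorem says that these games are totally
balanced. They also show that a proportional rule, the modified SOC-rule,
selects a core-allocation which extends to a population monotonic allocation
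scheme, and they state two characterizations of this rule.

The case $p=2$ goes back to the inventory cost games of Meca et al. (2004),
who characterize the SOC-rule by efficiency, symmetry and a monotonicity
property. Meca et al. (2003) characterize it by means of a transfer
property. The case $p=1/2$ comes from the work of Toledo (2002) on temporary
discounts, where $p$-Transfer and $p$-Monotonicity were also proposed.
Proportional core-allocations are familiar in wider settings: see Izquierdo
and Rafels (2001) for average monotonic games and Karsten et al. (2017) for
elastic cost functions.

Meca et al. (2007) reach total balancedness by two routes. In their Section
5, they prove convexity or concavity for $p>0$ and apply the theorem of
Shapley (1971), and they treat $p<0$ by a separate construction. In their
Section 6, they verify the core inequalities for the formula of the modified
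SOC-rule. We normalize the value of the grand coalition to one, after which
it only remains to compare $t$ with $t^{1/p}$ for $0\leq t\leq 1$. This
device is borrowed from the classical comparison of power sums (Hardy et
al., 1952, Theorem 19). It dispenses with all the ingredients of the first
route. The saving over the second route is small: the allocation is the
same and the inequality is equivalent, but there is no formula to manipulate.

The larger saving is in the characterizations. Meca et al. (2007) first
represent each game as a $p$-sum of multiples of unanimity games. They refer
to Meca et al. (2003) both for this representation and for the
characterization by $p$-Transfer, and they handle $p$-Monotonicity by
induction on the number of non-null players. Gon\c{c}alves-Dosantos et al.
(2025, Theorem 3.1) write out a transfer argument for interval inventory
situations, with exponent $2$, by splitting a situation into one summand for
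each player. We keep the idea of isolating a player, but use it for both
characterizations at once. Either axiom says directly that the weighted
payoff of a player does not change when all the others are made null, and in
the resulting game the payoff is forced. Applying a monotonicity axiom in
both directions to obtain an equality is an idea of Young (1985), also used
by Meca et al. (2007). Finally, we point out that their characterization by
$p$-Monotonicity needs a correction when $p<0$.

Section \ref{preli} fixes the notation. Section \ref{games} proves total
balancedness, and Section \ref{rule} deals with the modified SOC-rule. None
of the proofs depends on a result from the works cited.

\section{\label{preli}Preliminaries}

A TU game $(N,w)$ consists of a finite nonempty set $N$ and a real function
$w$ on its subsets with $w(\varnothing )=0$. For nonempty $S\subseteq N$,
the subgame $(S,w_{S})$ is obtained by restricting $w$ to the subsets of $S$.
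For a vector $x$ we put $x(S)=\sum_{i\in S}x_{i}$.

A \emph{core-allocation} of a benefit game is a vector $x\in \mathbb{R}^{N}$
with $x(N)=w(N)$ and $x(S)\geq w(S)$ for all $S\subseteq N$. A
\emph{population monotonic allocation scheme}, or pmas (Sprumont, 1990), of a
benefit game is a family of vectors $y^{S}\in \mathbb{R}^{S}$, $\varnothing
\neq S\subseteq N$, with $y^{S}(S)=w(S)$ and $y_{i}^{T}\geq y_{i}^{S}$
whenever $i\in S\subseteq T$. The vector $y^{N}$ is said to be reached
through it. For cost games the inequalities in both definitions are
reversed. A game is \emph{totally balanced} if each of its subgames has a
core-allocation.

Throughout we use the convention
\begin{equation*}
0^{r}=0\quad \text{for every real }r.
\end{equation*}
The identities $(t^{r})^{q}=t^{rq}$, $t^{r}t^{q}=t^{r+q}$ and
$(st)^{r}=s^{r}t^{r}$ then hold for all $s,t\geq 0$ and all real $q,r$. This
agrees with the practice of Meca et al. (2007), who omit players of value
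zero from sums of powers and give the zero game weight zero in their axioms.

\section{\label{games}$p$-additive games}

Fix a real number $p\neq 0$. A game $(N,w)$ is \emph{$p$-additive} if
$w\geq 0$ and
\begin{equation}
w(S)^{p}=\sum_{i\in S}w(\{i\})^{p}\quad \text{for all }S\subseteq N.
\label{def}
\end{equation}
We write $A^{p}$ for the class of these games on $N$. By (\ref{def}), the
only one with $w(N)=0$ is the zero game. Subgames and positive multiples of
$p$-additive games are $p$-additive.

As in Meca et al. (2007), a $p$-additive game is a benefit game if
$0<p\leq 1$, and a cost game if $p\geq 1$ or $p<0$. Equivalently, it is a
benefit game if $1/p\geq 1$ and a cost game if $1/p\leq 1$. For $p=1$ either
reading may be used.

We can now prove the main theorem.

\begin{theorem}
\label{main}For every $p\neq 0$, every $p$-additive game is totally balanced.
\end{theorem}

\begin{proof}
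Since subgames are $p$-additive, it suffices to find a core-allocation for
an arbitrary $p$-additive game $(N,w)$. For the zero game take the zero
vector. Otherwise rescale so that $w(N)=1$, and put $x_{i}=w(\{i\})^{p}$. By
(\ref{def}), for all $S\subseteq N$,
\begin{equation*}
0\leq x(S)\leq x(N)=1\qquad \text{and}\qquad w(S)=x(S)^{1/p}.
\end{equation*}
For $t\in \lbrack 0,1]$ we have $t^{1/p}\leq t$ if $1/p\geq 1$, and
$t^{1/p}\geq t$ if $1/p\leq 1$. With $t=x(S)$, these are the core
inequalities.
\end{proof}

The following example shows the normalization at work with a negative
exponent.

\begin{example}
Let $p=-1$ and let the individual values be $1,\frac{1}{2},\frac{1}{3}$, as
in Example 5.2 of Meca et al. (2007). Then $w(N)=\frac{1}{6}$, so the
normalized game is $6w$, and $x(S)$ is the reciprocal of $6w(S)$:
\begin{equation*}
\begin{tabular}{c||ccccccc}
\hline
$S$ & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{2,3\}$ & $N$
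\\ \hline
$6w(S)$ & $6$ & $3$ & $2$ & $2$ & $3/2$ & $6/5$ & $1$ \\
$x(S)$ & $1/6$ & $1/3$ & $1/2$ & $1/2$ & $2/3$ & $5/6$ & $1$ \\ \hline
\end{tabular}
\end{equation*}
Thus $x/6$ is a core-allocation of the cost game $w$.
\end{example}

Theorem 5.6 of Meca et al. (2007) also asserts subadditivity for $p<0$. This
follows from total balancedness.

\begin{corollary}
Let $w\in A^{p}$ and let $S,T$ be disjoint nonempty coalitions. Then
$w(S\cup T)\geq w(S)+w(T)$ if $0<p\leq 1$, and $w(S\cup T)\leq w(S)+w(T)$ if
$p\geq 1$ or $p<0$.
\end{corollary}

\begin{proof}
A core-allocation $x$ of $w_{S\cup T}$ satisfies $w(S\cup T)=x(S)+x(T)$.
Apply the core inequalities to $S$ and to $T$.
\end{proof}

Convexity is not needed anywhere in this note. For completeness we record
Theorem 5.1 of Meca et al. (2007), with essentially their argument.

\begin{proposition}
Let $w\in A^{p}$ with $p>0$. Then $w(S)$ is nondecreasing in $S$. For each
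player $i$, the contribution $w(S\cup \{i\})-w(S)$ is nondecreasing in
$S\subseteq N\setminus \{i\}$ if $p\leq 1$ (the game is convex), and
nonincreasing if $p\geq 1$ (the game is concave).
\end{proposition}

\begin{proof}
By (\ref{def}), $t=w(S)^{p}$ is nondecreasing in $S$. Put $f(t)=t^{1/p}$ and
$a=w(\{i\})^{p}$. Then $w(S)=f(t)$, and the contribution of $i$ is
$f(t+a)-f(t)$. On $[0,\infty )$ the function $f$ is increasing, convex if
$p\leq 1$, and concave if $p\geq 1$. This gives the three claims.
\end{proof}

\section{\label{rule}Modified SOC-rule}

A \emph{solution} on $A^{p}$ is a map $\varphi :A^{p}\rightarrow
\mathbb{R}^{N}$. Undoing the rescaling in the proof of Theorem \ref{main}
gives the solution
\begin{equation}
\sigma _{i}^{p}(w)=w(N)^{1-p}\,w(\{i\})^{p},\qquad i\in N,  \label{soc}
\end{equation}
which vanishes on the zero game. This is the \emph{modified SOC-rule}. Its
population monotonicity requires no further inequality.

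\begin{proposition}
\label{pmas}For every $p\neq 0$ and $w\in A^{p}$, the vector $\sigma ^{p}(w)$
is a core-allocation, and it is reached through the pmas
$y^{S}=\sigma ^{p}(w_{S})$.
\end{proposition}

\begin{proof}
By the proof of Theorem \ref{main}, each $y^{T}$ is a core-allocation of
$w_{T}$. Let $\varnothing \neq S\subseteq T$. By (\ref{soc}), the vector
$(y_{i}^{T}-y_{i}^{S})_{i\in S}$ is a scalar multiple of the nonnegative
vector $(w(\{i\})^{p})_{i\in S}$, so no two of its coordinates have opposite
signs. Their sum is $y^{T}(S)-w(S)$, which is nonnegative for a benefit game
and nonpositive for a cost game. Hence the same holds for each coordinate.
\end{proof}

We turn to the characterizations. The \emph{$p$-sum} of $w,w^{\prime }\in
A^{p}$ is the game in $A^{p}$ given by $(w\oplus w^{\prime
})(S)=(w(S)^{p}+w^{\prime }(S)^{p})^{1/p}$. For a solution $\varphi $, define
the \emph{weighted payoff}
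\begin{equation*}
\Phi _{i}(w)=w(N)^{p-1}\varphi _{i}(w).
\end{equation*}
In this notation the axioms of Meca et al. (2007) are the following, each
required for all $w,w^{\prime }\in A^{p}$ and $i\in N$.

\begin{description}
\item[(EF)] Efficiency: $\sum_{j\in N}\varphi _{j}(w)=w(N)$.

\item[(NP)] Null player: if $w(\{i\})=0$, then $\varphi _{i}(w)=0$.

\item[(PT)] $p$-Transfer: $\Phi _{i}(w\oplus w^{\prime })=\Phi _{i}(w)+\Phi
_{i}(w^{\prime })$.

\item[(PMO)] $p$-Monotonicity: if $w(\{i\})\geq w^{\prime }(\{i\})$, then
$\Phi _{i}(w)\geq \Phi _{i}(w^{\prime })$.
\end{description}

For negative exponents we also need a variant of the last axiom. It is
equivalent to (PMO) when $p>0$.

\begin{description}
\item[(PMO$^{\ast }$)] If $w(\{i\})^{p}\geq w^{\prime }(\{i\})^{p}$, then
$\Phi _{i}(w)\geq \Phi _{i}(w^{\prime })$.
\end{description}

The next theorem contains both characterizations.

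\begin{theorem}
\label{charac}Let $p\neq 0$.

\begin{enumerate}
\item[(i)] The modified SOC-rule satisfies (EF), (NP), (PT) and
(PMO$^{\ast }$). If $p>0$, it satisfies (PMO).

\item[(ii)] If a solution on $A^{p}$ satisfies (EF), (NP) and at least one of
(PT), (PMO) and (PMO$^{\ast }$), then it is the modified SOC-rule.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) (EF) and (NP) follow from (\ref{def}) and (\ref{soc}). The weighted
payoff of $\sigma ^{p}$ is $\Phi _{i}(w)=w(\{i\})^{p}$, and substituting it
in the other axioms verifies them.

(ii) Let $\varphi $ be such a solution. It vanishes on the zero game by
(NP), so fix $w\in A^{p}$ with $w(N)>0$ and a player $i$. The game
$v(S)=w(S\cap \{i\})$ belongs to $A^{p}$, and $v(\{j\})=0$ for all $j\neq i$.
Hence (NP) and (EF) give $\varphi _{i}(v)=v(N)=w(\{i\})$, and so
$\Phi _{i}(v)=w(\{i\})^{p}$. Moreover,
\begin{equation*}
\Phi _{i}(w)=\Phi _{i}(v).
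\end{equation*}
Under (PMO) or (PMO$^{\ast }$), this holds because $w(\{i\})=v(\{i\})$, so
that the axiom applies in both directions. Under (PT), it holds because
$w=v\oplus v^{\prime }$ for the $p$-additive game $v^{\prime
}(S)=w(S\setminus \{i\})$, and $\Phi _{i}(v^{\prime })=0$ by (NP). Therefore
$w(N)^{p-1}\varphi _{i}(w)=w(\{i\})^{p}$, that is, $\varphi _{i}(w)=\sigma
_{i}^{p}(w)$.
\end{proof}

Theorem \ref{charac} gives Theorem 6.2 of Meca et al. (2007), the
characterization by (EF), (NP) and (PT), for all $p\neq 0$. It gives their
Theorem 6.3, the characterization by (EF), (NP) and (PMO), for all $p>0$.
The latter is stated there without a restriction on the sign of $p$, but our
last example shows that its existence claim fails for $p<0$.

\begin{example}
Let $p<0$ and $i\in N$. Put $u(S)=1$ if $i\in S$ and $u(S)=0$ otherwise, so
that $u$ and $2u$ belong to $A^{p}$. Under (EF) and (NP) we have
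$\varphi _{i}(u)=1$ and $\varphi _{i}(2u)=2$. Thus
\begin{equation*}
\Phi _{i}(2u)=2^{p}<1=\Phi _{i}(u),
\end{equation*}
although $2u(\{i\})>u(\{i\})$. Hence no solution on $A^{p}$ satisfies (EF),
(NP) and (PMO). By Theorem \ref{charac}, replacing (PMO) with
(PMO$^{\ast }$) restores the characterization.
\end{example}

\section*{References}

\noindent Gon\c{c}alves-Dosantos JC, Meca A and Ozcan I (2025) Cost
allocations in interval inventory situations: the SOC and Shapley
approaches. arXiv:2507.21603.\medskip

\noindent Hardy GH, Littlewood JE and P\'{o}lya G (1952) Inequalities, 2nd
edition. Cambridge University Press.\medskip

\noindent Izquierdo JM and Rafels C (2001) Average monotonic cooperative
games. Games and Economic Behavior 36:174--192.\medskip

\noindent Karsten F, Slikker M and Borm P (2017) Cost allocation rules for
elastic single-attribute situations. Naval Research Logistics
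64:271--286.\medskip

\noindent Meca A, Garc\'{\i}a-Jurado I and Borm P (2003) Cooperation and
competition in inventory games. Mathematical Methods of Operations Research
57:481--493.\medskip

\noindent Meca A, Guardiola LA and Toledo A (2007) $p$-additive games: a
class of totally balanced games arising from inventory situations with
temporary discounts. TOP 15:322--340. Section and statement numbers refer to
the arXiv version of February 2024.\medskip

\noindent Meca A, Timmer J, Garc\'{\i}a-Jurado I and Borm P (2004) Inventory
games. European Journal of Operational Research 156:127--139.\medskip

\noindent Shapley LS (1971) Cores of convex games. International Journal of
Game Theory 1:11--26.\medskip

\noindent Sprumont Y (1990) Population monotonic allocation schemes for
cooperative games with transferable utility. Games and Economic Behavior
2:378--394.\medskip

\noindent Toledo A (2002) Problemas de inventario con descuento desde la
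perspectiva de la teor\'{\i}a de juegos. Ph.D. thesis, Universidad Miguel
Hern\'{a}ndez de Elche.\medskip

\noindent Young HP (1985) Monotonic solutions of cooperative games.
International Journal of Game Theory 14:65--72.

\end{document}
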